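# A Short Proof of the Performance Guarantee for Nyström Spectral Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the main theorem of Choromanska, Jebara, Kim, Mohan and Monteleoni (2013), which bounds the distance between a Nyström spectral embedding and $k$ orthonormal vectors. The proof sums the assumed bounds on the blocks of the error matrix and then makes one elementary perturbation estimate. It is deterministic, uses fewer assumptions, and lowers the factor $4(4+2\sqrt k)^2$ to $8$. We also show that the theorem's assumptions conflict with the low rank of a Nyström approximation, so that the original statement is vacuous. Our proof does not use this conflict. The same estimate proves the theorem of Ng, Jordan and Weiss on which the original proof relies, and it gives a non-vacuous guarantee when the normalized affinity matrix is sampled.

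**Keywords:** spectral clustering, Nyström method, matrix perturbation, performance guarantees

## 1 Introduction

Spectral clustering represents data points by the normalized rows of a matrix of Laplacian eigenvectors. Ng et al. (2001) showed that these rows gather around $k$ orthonormal vectors when the affinity matrix is nearly block diagonal. On large datasets the eigenvectors are often approximated from a sample of columns by the Nyström method (Fowlkes et al., 2004). Theorem 5 of Choromanska et al. (2013), a paper we call CJKMM, states the corresponding guarantee for a Nyström approximation of the Laplacian.

The argument of CJKMM has three layers. It starts from the probabilistic Nyström bound of Kumar et al. (2009). Four lemmas then verify the four assumptions of Ng et al., whose theorem is finally quoted. We know of no other proof of the result.

Our proof needs none of these layers. CJKMM assume a bound on each block of the error matrix in terms of the whole error, and adding these bounds already shows that the whole error is small. What remains is a perturbation estimate, which we prove in full. The only outside tools are the spectral theorem, the min–max principle and the singular value decomposition.

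The ingredients of that estimate are classical: the residual argument of Davis and Kahan (1970), orthogonal alignment (Schönemann, 1966; see also Yu et al., 2015), and the inequality of Dunkl and Williams (1964). Related arguments appear in Lei and Rinaldo (2015) for block models, and in the structure theorems of Peng et al. (2015) and Macgregor and Sun (2022). The closest is that of Mizutani (2019), who also aligns the eigenvectors with cluster indicators and then normalizes rows, obtaining a bound in terms of conductance. Our contribution is the direct reduction of the CJKMM theorem to an estimate of this kind.

Sections 2 and 3 fix the setting, and Section 4 contains the entire proof. Section 5, which the proof does not need, shows that the original statement is vacuous and gives two guarantees that are not.

## 2 Approach

### 2.1 Spectral Embedding

Fix a partition of $\{1,\dots,n\}$ into clusters $S_1,\dots,S_k$ of sizes $n_i\ge2$. For a symmetric matrix $N$, write $\lambda_1(N)\le\lambda_2(N)\le\cdots$ for its eigenvalues, $N^{ii'}$ for its $S_i\times S_{i'}$ block, and $N^i=N^{ii}$.

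Let $X\in\mathbb R^{n\times k}$ have as columns orthonormal eigenvectors for the $k$ smallest eigenvalues of $N$. The *embedding* of $N$ consists of the normalized rows $y_j=x_j/\|x_j\|$ of $X$, where $y_j$ is any unit vector if $x_j=0$. Its error is

$$\operatorname{err}(N)=\min_{q_1,\dots,q_k\text{ orthonormal}}\ \frac1n\sum_{i=1}^k\sum_{j\in S_i}\|y_j-q_i\|^2 .$$

Our bounds hold for every choice of $X$.

An *affinity matrix* $A$ is symmetric and entrywise nonnegative, with positive row sums $d_j$, called degrees. Its *Laplacian* is $I-D^{-1/2}AD^{-1/2}$, where $D=\operatorname{diag}(d_j)$. The Laplacian has spectrum in $[0,2]$ and annihilates the vector $(\sqrt{d_j})_j$.

A Laplacian $L$ is *ideal* if its affinities vanish between different clusters. In that case define $Z\in\mathbb R^{n\times k}$ by

$$Z_{ji}=\Big(d_j\Big/\sum_{m\in S_i}d_m\Big)^{1/2}\quad\text{for }j\in S_i,\qquad Z_{ji}=0\quad\text{otherwise}.$$

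Then $Z^\top Z=I$ and $LZ=0$.

### 2.2 Nyström Approximation

Let $M$ be an $n\times n$ positive semidefinite matrix, and let $1\le r\le l\le n$. Draw a set $\mathcal L$ of $l$ indices uniformly without replacement, and put $C=M(:,\mathcal L)$ and $W=M(\mathcal L,\mathcal L)$. The rank-$r$ Nyström approximation of $M$ is $CW_r^+C^\top$. Here the subscript $r$ denotes a best approximation of rank at most $r$, and $+$ denotes the pseudoinverse.

## 3 The Setting of Fast Spectral Clustering

Let $L$ be an ideal Laplacian, $L'$ the Laplacian of the data, and $\tilde L$ the rank-$r$ Nyström approximation of $L'$. The analysis of CJKMM treats the output of their fast algorithm as the embedding of $\tilde L$. Put $E=\tilde L-L$ and $e=\|E\|_F$. We keep three of their assumptions, with constants $c,f,g>1$ and with $\epsilon,\eta$ as in Theorem 1 below.

- **H1.** The matrix $\tilde L$ is the Laplacian of an affinity matrix $\tilde A$, and
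$$\mathcal C=\frac{\max_j\sum_{m=1}^n\tilde A_{jm}}{\min_i\min_{j\in S_i}\sum_{m\in S_i}\tilde A_{jm}}<\infty .$$
- **H2.** Every cluster satisfies $\lambda_2(L^i)\ge c\epsilon\sqrt{r(1+\eta)}$.
- **H3.** For every $i$ and every $i'\ne i$,
$$\|E^{ii'}\|_F^2\le\frac fn\max(e,e^2),\qquad \|E^{i}\|_F^2\le\frac gn\max(e,e^2).$$

H2 is the hypothesis of their Lemma 1. Their "second largest eigenvalue" is taken, as in Ng et al., to be that of the normalized affinity $I-L^i$. Section 5.1 also covers the literal reading.

H3 follows from the two block conditions stated just before that lemma. Those conditions are printed with a squared norm on the right, and are used with an unsquared norm in their equations (8) and (16). The maximum covers both versions. Their off-diagonal condition is stronger than ours, since it bounds $n_i$ times the largest squared row norm of the block.

CJKMM also make assumptions on the low-rank error of $L'$, on the changes in the eigenvalues of each block, and on ratios of cluster sizes. We use none of these. The last one introduces a constant $h\ge1$, which we retain only to state the same bound.

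## 4 Performance Guarantees

We state the result first, and then prove the two lemmas that give it.

### 4.1 Main Result

**Theorem 1** (Theorem 5 of CJKMM, strengthened). *Let $\epsilon>0$, $0<\delta<1$ and $l\ge64r/\epsilon^4$. Put*

$$\eta=\sqrt{\frac{\log(2/\delta)\,\xi(l,n-l)}{l}},\qquad \xi(m,u)=\frac{mu}{m+u-1/2}\cdot\frac1{1-1/(2\max\{m,u\})},$$

$$\gamma=(c-1)\epsilon\sqrt{r(1+\eta)},\qquad \epsilon_1=\epsilon\,\mathcal C^2f\sqrt{1+\eta},$$

$$\epsilon_2=\mathcal C^{5/2}\sqrt{fk(1+\eta)}\sqrt{\epsilon\big(\epsilon g\sqrt{1+\eta}+2h-1\big)},\qquad \epsilon'=\sqrt{k(k-1)\epsilon_1+k\epsilon_2^2}.$$

*For every sample for which H1–H3 hold and $\gamma>(2+\sqrt2)\epsilon'$,*

$$\operatorname{err}(\tilde L)\le\frac{8\,\mathcal C\,\epsilon'^2}{(\gamma-\epsilon')^2}\le4\,\mathcal C(4+2\sqrt k)^2\frac{\epsilon'^2}{(\gamma-\sqrt2\epsilon')^2}.$$

CJKMM assert the last bound, with these same constants, with probability at least $1-\delta$. Here the assumptions imply it with no exceptional event.

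### 4.2 Theoretical Analysis

The first lemma bounds the total error.

**Lemma 1.** *Under the hypotheses of Theorem 1, $e\le\epsilon'<1$ and $k^2\epsilon<1$.*

*Proof.* H2 gives $\gamma\le2$, so $\epsilon'<1$. Since $\mathcal C,f,h\ge1$ and $\eta\ge0$,

$$\epsilon'^2\ge\epsilon\,k(k-1)f+\epsilon^2k^2g+k^2\epsilon .$$

Hence $k^2\epsilon<1$. In particular $\epsilon<1$ and $n\ge64r/\epsilon^4\ge\epsilon^{-2}$, so

$$k(k-1)f+kg\le\epsilon'^2/\epsilon^2\le n\epsilon'^2 .$$

Summing H3 over all $k^2$ blocks now gives $e^2\le\epsilon'^2\max(e,e^2)$. As $\epsilon'<1$, this rules out $e>1$. The maximum is therefore at most $1$, and $e\le\epsilon'$. ∎

The second lemma turns such a bound into a bound on the embedding.

**Lemma 2.** *Let $L$ be an ideal Laplacian with $\lambda_2(L^i)\ge\gamma$ for all $i$, and let $N$ be symmetric with $\|N-L\|_F\le\rho<\gamma$. Suppose that the kernel of $N$ or the column space of $Z$ contains a unit vector $v$ with $v_j^2\ge1/(\mathcal Cn)$ for all $j$. Then*

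$$\operatorname{err}(N)\le\frac{8\,\mathcal C\rho^2}{(\gamma-\rho)^2}.$$

*Proof.* Each block of $L$ has only one eigenvalue below $\gamma$, so $\lambda_{k+1}(L)\ge\gamma$. By the min–max principle,

$$\lambda_{k+1}(N)\ge\gamma-\rho>0. \tag{1}$$

The projection $P=I-XX^\top$ commutes with $N$, and the eigenvalues of $N$ on its range are at least $\gamma-\rho$. Since $LZ=0$,

$$(\gamma-\rho)\|PZ\|_F\le\|NPZ\|_F=\|P(N-L)Z\|_F\le\rho .$$

Take a singular value decomposition $Z^\top X=U\Sigma V^\top$, whose singular values $\sigma_t$ lie in $[0,1]$. Let $q_1,\dots,q_k$ be the rows of the orthogonal matrix $Q=UV^\top$. Then

$$\|X-ZQ\|_F^2=2\sum_t(1-\sigma_t)\le2\sum_t(1-\sigma_t^2)=2\|PZ\|_F^2\le\frac{2\rho^2}{(\gamma-\rho)^2}. \tag{2}$$

For $j\in S_i$, row $j$ of $X-ZQ$ is $ay_j-bq_i$, where $a=\|x_j\|$ and $b=Z_{ji}$. By (1), the kernel of $N$ lies in the column space of $X$. Thus $v=Xw$ or $v=Zw$ for a unit vector $w$, and in either case $|v_j|\le a+b$. Using $\|y_j-q_i\|^2\le4$, we get

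$$\|ay_j-bq_i\|^2=(a-b)^2+ab\|y_j-q_i\|^2\ge\frac{(a+b)^2}{4}\|y_j-q_i\|^2\ge\frac{\|y_j-q_i\|^2}{4\,\mathcal Cn}.$$

Sum over $j$ and apply (2). ∎

*Proof of Theorem 1.* Let $v_j^2$ be the degree of $j$ in $\tilde A$ divided by the sum of all degrees, with $v_j>0$. By H1, $v$ is a unit vector in the kernel of $\tilde L$, and $v_j^2\ge1/(\mathcal Cn)$. H2 gives $\lambda_2(L^i)\ge\gamma$, and Lemma 1 gives $\|\tilde L-L\|_F\le\epsilon'$. Lemma 2 with $N=\tilde L$ and $\rho=\epsilon'$ yields the first inequality. The second holds because $8\le4(4+2\sqrt k)^2$ and $\gamma-\epsilon'\ge\gamma-\sqrt2\epsilon'>0$. ∎

## 5 Scope of the Guarantee

### 5.1 The Rank Obstruction

The proof above never uses how $\tilde L$ was constructed. It applies to any Laplacian satisfying the hypotheses, and such Laplacians exist. For example, take equal clusters with all-ones ideal blocks, $\epsilon$ small, $n$ large, $c$ giving equality in H2, and a sufficiently small nonnegative perturbation of the affinities. H3 holds as soon as $e\le1/n$.

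A Nyström approximation, however, has rank at most $r$.

**Proposition 1.** *No matrix $\tilde L$ of rank at most $r$ satisfies the hypotheses of Theorem 1. Hence none satisfies the stronger hypotheses of CJKMM.*

*Proof.* Lemma 1 and $n\ge64r/\epsilon^4$ give $r\le n/64$ and $k\le1/\epsilon\le n/64$. But (1) gives $\operatorname{rank}\tilde L\ge n-k>r$. ∎

The obstruction does not come from our reading of H2. Suppose instead that the second largest eigenvalue of $L^i$ itself is at most $1-c\epsilon\sqrt{r(1+\eta)}$. Then $\gamma\le1$, so Lemma 1 still holds. The affinity matrices in CJKMM have zero diagonal (their Algorithm 1) or all-ones blocks (their Lemma 4), and either convention gives $\operatorname{tr}L\ge n-k$. Therefore

$$n-k\le\operatorname{tr}\tilde L+\sqrt n\,e\le2r+\sqrt n,$$

which is impossible when $1\le k,r\le n/64$.

The printed theorem is thus true under either reading, and also if its embedding is taken to be the literal output of their Algorithm 3. It certifies no run of that algorithm. The next two results show that Lemma 2 also gives the guarantees one would want in its place.

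### 5.2 The Theorem of Ng, Jordan and Weiss

Let $\tilde A$ be any affinity matrix, with Laplacian $\tilde L$. Assume that the within-cluster degrees $d_j=\sum_{m\in S_i}\tilde A_{jm}$, for $j\in S_i$, are positive. Let $L$ be the Laplacian of the block diagonal part of $\tilde A$, and put

$$\beta_{ii'}=\Big(\sum_{j\in S_i,\ m\in S_{i'}}\frac{\tilde A_{jm}^2}{d_jd_m}\Big)^{1/2}.$$

For arbitrary positive constants $\gamma,\epsilon_1,\epsilon_2,\mathcal C$, the assumptions of Ng et al. are the following, for all $i$, all $i'\ne i$ and all $j\in S_i$.

- **A1.** $\lambda_2(L^i)\ge\gamma$.
- **A2.** $\beta_{ii'}^2\le\epsilon_1$.
- **A3.** $\sum_{m\notin S_i}\tilde A_{jm}\le(\epsilon_2/\beta_{ii})\,d_j$.
- **A4.** $d_j\ge\sum_{m\in S_i}d_m/(\mathcal Cn_i)$.

**Theorem 2** (Ng et al., 2001, with a smaller constant). *If A1–A4 hold and $\epsilon'=\sqrt{k(k-1)\epsilon_1+k\epsilon_2^2}<\gamma$, then $\operatorname{err}(\tilde L)\le8\,\mathcal C\epsilon'^2/(\gamma-\epsilon')^2$.*

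*Proof.* Put $t_i=\epsilon_2/\beta_{ii}$. By A3, the full degree of $j\in S_i$ lies between $d_j$ and $(1+t_i)d_j$. So each off-diagonal block of $\tilde L-L$ has squared norm at most $\beta_{ii'}^2\le\epsilon_1$. For $j,m\in S_i$,

$$|(\tilde L-L)_{jm}|\le\Big(1-\frac1{1+t_i}\Big)\frac{\tilde A_{jm}}{\sqrt{d_jd_m}}\le t_i\frac{\tilde A_{jm}}{\sqrt{d_jd_m}},$$

so each diagonal block has norm at most $\epsilon_2$. Hence $\|\tilde L-L\|_F\le\epsilon'$. By A4, Lemma 2 applies with $v=Zw$ and $w_i=\sqrt{n_i/n}$. ∎

The bound also holds if A1 is imposed on the blocks $\tilde L^i$, as in the conclusion of Lemma 1 of CJKMM. Deleting the off-diagonal blocks changes $\tilde L$ by at most $\epsilon'$ in norm, which again gives (1), and Lemma 2 uses the gap only through (1). So we also obtain their theorem if its four constants are read as arbitrary numbers for which the conclusions of their four lemmas hold.

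### 5.3 Sampling the Normalized Affinity Matrix

The Nyström method approximates the top of a spectrum, whereas clustering needs the bottom of the spectrum of $L'$. The known remedy is to reverse the spectrum before sampling (Fowlkes et al., 2004; Tremblay and Loukas, 2019). We use $K=I-L'$, which is positive semidefinite whenever the affinity matrix is. An example is a Gaussian kernel matrix with its diagonal retained. As in the analysis of CJKMM, the sampled columns are normalized by exact degrees.

**Theorem 3.** *Let $L$ be an ideal Laplacian satisfying A1 and A4. Suppose that $K=I-L'$ is positive semidefinite, and let $\tilde K$ be its rank-$r$ Nyström approximation. For $0<\delta<1$, put $\mu=n\max_jK_{jj}$ and*

$$\rho=\|L'-L\|_F+\|K-K_r\|_F+\frac{2\mu}{\sqrt l}\Big(1+\sqrt{\log(1/\delta)}\Big).$$

*If $\rho<\gamma$, then $\operatorname{err}(I-\tilde K)\le8\,\mathcal C\rho^2/(\gamma-\rho)^2$ with probability at least $1-\delta$.*

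The factorization in the proof follows Drineas and Mahoney (2005) and Gittens (2011), and the concentration step follows Kumar et al. (2009). Mahdavi et al. (2012) obtained the rate $l^{-1/2}$ in Frobenius norm under an eigengap assumption.

*Proof.* Let $B=K^{1/2}$ have columns $b_j$. Put $H=B(:,\mathcal L)$, $G=\frac nlHH^\top$ and $\tau=\|G-K\|_F$. Then $C=BH$ and $W=H^\top H$. The singular value decomposition of $H$ shows that $\Pi=I-HW_r^+H^\top$ is an orthogonal projection with $\Pi G\Pi=G-G_r$.

The matrices $K-\tilde K=(\Pi B)^\top(\Pi B)$ and $\Pi K\Pi=(\Pi B)(\Pi B)^\top$ have the same Frobenius norm. Hence

$$\|K-\tilde K\|_F\le\|G-G_r\|_F+\tau\le\|G-K_r\|_F+\tau\le\|K-K_r\|_F+2\tau. \tag{3}$$

The matrix $G$ averages $l$ draws without replacement from the matrices $nb_jb_j^\top$. These have mean $K$ and Frobenius norm at most $\mu$, so

$$\mathbb E\tau^2\le\frac{n-l}{n-1}\cdot\frac{\mu^2}l\le\frac{\mu^2}l .$$

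Replacing one sampled index changes $\tau$ by at most $\Delta=\sqrt2\mu/l$. Reveal the indices one at a time. Transposing two candidates for the next index matches their completions bijectively and changes at most one element of the sample. Each increment of the Doob martingale of $\tau$ therefore lies, given the past, in an interval of length $\Delta$. For such a martingale, the Azuma–Hoeffding inequality (McDiarmid, 1989) gives

$$\Pr(\tau>\mathbb E\tau+s)\le\exp\big(-2s^2/(l\Delta^2)\big)=\exp(-ls^2/\mu^2).$$

Thus $\tau\le\mu\big(1+\sqrt{\log(1/\delta)}\big)/\sqrt l$ with probability at least $1-\delta$. On that event, (3) gives $\|I-\tilde K-L\|_F\le\rho$. Apply Lemma 2 with $v$ as in Theorem 2. ∎

For an example, take $k$ equal clusters with affinity $1$ within clusters and $t\in[0,1)$ between them, and let $L$ correspond to $t=0$. Then

$$K=(1-s)ZZ^\top+\frac sn\mathbf 1\mathbf 1^\top,\qquad s=\frac{tk}{1-t+tk}\le tk.$$

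Here $\gamma=\mathcal C=1$, $\mu\le k$, $\operatorname{rank}K=k$ and $\|L'-L\|_F=s\sqrt{k-1}$. For $r\ge k$ we obtain

$$\rho\le tk^{3/2}+\frac{2k}{\sqrt l}\Big(1+\sqrt{\log(1/\delta)}\Big).$$

When $t$ is small, a number of columns independent of $n$ therefore gives a small embedding error.
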